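# Optimal Markov Chains for Online Principal Component Estimation and the Limits of Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Liu and Zhang view Oja's iteration with constant stepsize as a Markov chain on the unit sphere. Their heuristic three-phase analysis gives a mean-square error of $V\log T/T$ after $T$ samples, for an explicit function $V$ of the spectrum. We determine how far this bound can be improved by changing the chain. We allow every time-homogeneous, rotation-equivariant update rule, including nonlinear, discontinuous and randomized ones. For Gaussian samples with any spectrum, no such rule improves the bound by more than a factor $1+\sqrt3$. In the spiked model we find the exact optimal constant. It is $V/2$ when the eigenvalue ratio exceeds $2$, and it tends to $3V/2$ as the ratio tends to $1$. It jumps at ratio $2$ precisely when the dimension is at least six.

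## 1 Introduction

Principal component analysis (PCA) estimates the leading eigenvector $w^*$ of a covariance matrix $\Sigma$ from independent centered samples $Z^{(1)},\dots,Z^{(T)}\in\mathbb R^d$. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$ be the eigenvalues, and put $\Delta_k=\lambda_1-\lambda_k$. The minimax lower bound for the loss $\sin^2\angle(\cdot,w^*)$ has order $d\lambda_1\lambda_2/(\Delta_2^2T)$ [18]. Oja's iteration [14] avoids storing a covariance matrix by updating a single unit vector:
$$
w^{(n)}=\Pi\big[w^{(n-1)}+\beta Z^{(n)}(Z^{(n)})^\top w^{(n-1)}\big],\qquad \Pi w=w/|w|.
$$

Li, Wang, Liu and Zhang [10] study this recursion as a time-homogeneous Markov chain. They divide its path into escape from the equator, deterministic crossing, and fluctuation near $w^*$. Their diffusion heuristics, intended to apply without conditions on the starting point, lead to
$$
\mathbb E\sin^2\angle(w^{(T)},w^*)\le V\,\frac{\log T}{T},\qquad V=\sum_{k=2}^d\frac{\lambda_1\lambda_k}{2\Delta_2\Delta_k}.\tag{1}
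$$

For Gaussian data, batch PCA has asymptotic error $T^{-1}\sum_k\lambda_1\lambda_k/\Delta_k^2$ [1]. Thus (1) loses a logarithm, and it replaces one factor $\Delta_k$ by $\Delta_2$. The second loss has order $\sqrt d$ for the spectrum $(2,2-d^{-1/2},1,\dots,1)$. We ask whether a better Markov chain on the sphere can avoid either loss.

**Our Contributions.** We optimize over all rotation-equivariant rules that compute the next unit vector from the current one and a fresh sample. The dimension and spectrum are fixed, and $T\to\infty$.

(i) Both losses are unavoidable. For every spectrum, the optimal worst-start risk lies asymptotically between $1/(1+\sqrt3)$ and $5$ times the right side of (1). The lower bound extends to bounded samples.

(ii) When $\lambda_2=\dots=\lambda_d$ and $\lambda_1\ne2\lambda_2$, we compute the optimal constant and construct rules that approach it. They combine a reweighted Oja step with rare random kicks.

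(iii) Consequently, (1) can be improved by exactly a factor two for strong spikes. For sufficiently weak spikes, no rule satisfies (1) from all starting points.

**Related Literatures.** The closest works are [10] and its companion [11]. The latter proves a bound of order (1) for Oja's iteration on a high-probability event, from a uniform start. Further bounds and optimality results for that iteration appear in [8, 12, 19]. Dey [4] finds its sharp sample threshold as $d\to\infty$, and averaging is studied in [15]. These results concern particular recursions, while minimax bounds cannot detect either loss in (1). We know of no earlier lower bound that detects them for a general class of update rules.

**More Literatures.** Lower bounds for time-invariant estimators with finitely many states go back to [6, 9]. Ng [13] uses rotational invariance to bound the performance of a whole class of learning algorithms. Optimizing the nonlinearity of a recursive estimator is classical [16], and was done for online unsupervised learning in [17]. Here one nonlinearity must serve both the stable point and the unstable equator. Polynomially rare delays at saddles are studied for diffusions in [2], and exits driven by jumps in [7].

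**Organization.** §2 defines the class of rules and §3 states the results. §4 derives them from bounds on the three phases, and §5 concludes. The auxiliary results are proved in Appendix A.

## 2 Settings

**Assumption 2.1.** The samples are independent $N(0,\Sigma)$ vectors, $d\ge2$, and $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$.

**Definition 2.2.** A *rule* is a Markov kernel $K(w,z;\cdot)$ from $\mathcal S^{d-1}\times\mathbb R^d$ to $\mathcal S^{d-1}$ such that $K(Qw,Qz;QA)=K(w,z;A)$ for every orthogonal $Q$. It generates the chain $w^{(n)}\sim K(w^{(n-1)},Z^{(n)};\cdot)$.

A rule may depend on $T$ and on the eigenvalues. Oja's iteration is a rule, as are its norm-clipped, reweighted and isotropically perturbed variants. Equivariance prevents an algorithm from hiding a clock or past samples in the digits of $w$.

We consider two risks:
$$
R_T(K)=\sup_{w}\mathbb E_w\sin^2\angle(w^{(T)},w^*),\qquad
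R_T^{\rm unif}(K)=\sup_{n\ge T}\mathbb E_{\rm unif}\sin^2\angle(w^{(n)},w^*).
$$
The subscript gives the starting law. By the Markov property, $R_T(K)$ is nonincreasing in $T$, so $R_T^{\rm unif}\le R_T$. Put $R_T^*=\inf_KR_T(K)$.

By equivariance we take $\Sigma$ diagonal and $w^*=e_1$. Write $w=(t,v)$ with $v=(v_2,\dots,v_d)$, so the loss is $|v|^2$. The chain commutes with $w\mapsto-w$. We may therefore flip the sign of each new iterate $w'$ so that $w^\top w'\ge0$. The *tangential step* is
$$
\xi=w'-(w^\top w')w,\qquad |\xi|=\sin\angle(w,w'),\qquad |w'-w|\le\sqrt2|\xi|.
$$
We use that $\sin\angle$ is a metric on lines. Throughout, $L=\log T$, and constants may depend on the spectrum and other fixed parameters.

## 3 A Theory of Optimal Markov Chains for PCA

### 3.1 General Spectrum

**Theorem 3.1.** Let $c_k=1+\sqrt{1+2(1-\lambda_k/\lambda_2)^2}$. Under Assumption 2.1,
$$
\liminf_{T\to\infty}\frac{T}{\log T}\inf_KR_T^{\rm unif}(K)\ \ge\ \sum_{k=2}^d\frac{\lambda_1\lambda_k}{2c_k\Delta_2\Delta_k}\ \ge\ \frac{V}{1+\sqrt3}.
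$$
Moreover, $\limsup_{T\to\infty}(T/\log T)R_T^*\le5V$.

The upper bound uses Oja's iteration and standard arguments. We include it to show that the lower bound has the right dependence on the spectrum.

### 3.2 Spiked Spectrum

Suppose $\lambda_2=\dots=\lambda_d$, and set $\rho=\lambda_1/\lambda_2$ and $\nu=(1-\rho/2)_+$. For $1<\rho<2$, define
$$
J=\frac{\rho^3}{(2\rho-1)^{3/2}}\ {}_2F_1\!\Big(\frac32,\frac32;\frac{d+1}2;(\rho-1)^2\Big)>1,
$$
$$
\kappa=\min_{b>0}\Big(1+\frac{(b-1)^2}{J-1}\Big)\Big(\frac\nu b+\max\Big\{\frac1b,\frac12\Big\}\Big).\tag{2}
$$
For $\rho>2$, define $\kappa=1/2$.

**Theorem 3.2.** In the spiked model with $\rho\ne2$,
$$
R_T^*=(\kappa+o(1))\,V\,\frac{\log T}{T}.
$$

The objective in (2) decreases on $(0,1]$. It can also be written as
$$
\frac{b-2+J/b}{J-1}\,\big(\nu+\max\{1,b/2\}\big),
$$
whose first factor is smallest at $b=\sqrt J$. Hence a minimizer lies in $[1,\sqrt J]$, and
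$$
\kappa=\frac{4-\rho}{1+\sqrt J}\qquad\text{whenever }J\le4.
$$
In particular, $\kappa\to3/2$ as $\rho\downarrow1$. The hypergeometric series converges at $1$ exactly when $d\ge6$. Thus, as $\rho\uparrow2$, $\kappa$ tends to $1/2$ for $d\le5$ and to a strictly larger number for $d\ge6$.

**Corollary 3.3 (Bounded samples).** Condition the Gaussian samples on $|Z|^2\le B$, an event of probability $p_B$. The lower bounds on $R_T^*$ in Theorems 3.1 and 3.2 remain valid after multiplication by $p_B$.

*Proof.* Given a rule for the conditioned law, apply it to Gaussian data and stay put when $|Z|^2>B$. This is again a rule. In $\lceil(1+\epsilon)T/p_B\rceil$ steps it makes at least $T$ updates, except with exponentially small probability. Apply monotonicity of the risk and let $\epsilon\downarrow0$. ∎

As $B\to\infty$, $p_B\to1$ and the conditioned covariance tends to $\Sigma$. The lower bounds therefore also apply within the bounded-sample setting of [10].

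## 4 Global Three-Phase Analysis of Arbitrary Rules

For the lower bounds it suffices to consider a sequence of rules, along some $T\to\infty$, with
$$
R:=R_T^{\rm unif}(K)=O(L/T).\tag{3}
$$
Fix $C_0$ such that $\mathbb P(|Z|^2>C_0L)\le T^{-4}$. Call a step *regular* if $|Z|^2\le C_0L$ and $|\xi|\le L^{-3}$. For one step from $e_1$, define the contraction rates and noise levels
$$
a_k=\frac{\Delta_k}{\lambda_1\lambda_k}\mathbb E[\xi_kZ_1Z_k;\text{regular}],\qquad
\sigma_k^2=\mathbb E[\xi_k^2;\text{regular}],\qquad s^2=\sum_{k\ge2}\sigma_k^2 .
$$
In the spiked model we scale so that $\lambda_2=1$ and put $\gamma=1-1/\rho$. There $a_k=a$ and $\sigma_k=\sigma$ do not depend on $k$. For $\rho<2$ we also define the escape rate
$$
u=\gamma\,\mathbb E\big[\xi_2Z_1Z_2e^{\gamma(Z_2^2-Z_1^2)/2};\text{regular}\big].
$$
Cauchy–Schwarz gives $|a_k|\le C\sigma_k$ and $|u|\le Cs$.

**Proposition 4.1.** Under (3), $s=O(L/T)$.

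We pass to a subsequence on which $T/L$ times each of $a_k,\sigma_k,u,R$ converges. The limits are denoted $\bar a_k,\bar\sigma_k,\bar u,\bar R$.

### 4.1 Phase I: Escape from the Equator

**Proposition 4.2.** In the spiked model with $\rho<2$, we have $\bar u>0$. For each $\zeta\in(0,\nu)$ there are initial laws such that, uniformly in $n\le T$,
$$
\mathbb P(|t^{(n)}|\le1/L)\ge T^{-o(1)}\min\{1,T^{\zeta-\bar un/T}\}.
$$

### 4.2 Phase II: Crossing without Large Jumps

**Proposition 4.3.** In the spiked model with $\rho<2$, fix a sufficiently small $\eta>0$. Uniformly in the start, with probability $1-o(1)$ the first $T$ steps all satisfy $|\xi|<T^{-\eta}$.

### 4.3 Phase III: Convergence to the Principal Component

**Proposition 4.4.** The following hold for every spectrum.

(i) $\bar a_k\ge1/2$ for all $k$, and $\bar R\ge\sum_k\bar\sigma_k^2/(2\bar a_k)$.

(ii) Let $\eta>0$ and $\theta\in[0,1]$ satisfy $\eta+\theta\bar a_k<1/2$. Uniformly over starts with $|v|\le2T^{-\eta}$ and $|v_k|\ge T^{-\eta}$, with probability $1-o(1)$,
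$$
\min_{n\le\theta T}|v_k^{(n)}|\ge T^{-\eta-\theta\bar a_k-o(1)}.
$$

### 4.4 Crossing Time Estimate

Consider the spiked model with $\rho<2$, and suppose $R_T(K)=O(L/T)$. We claim that
$$
\bar u\ge1+\nu,\qquad \bar a\,(1-\nu/\bar u)\ge\tfrac12.\tag{4}
$$
The first inequality follows from Proposition 4.2 with $n=T$ and $\zeta\uparrow\nu$.

Suppose the second fails. Choose $\zeta<\nu$ and a small $\eta$ such that $\theta=1-\zeta/\bar u$ satisfies $\eta+\theta\bar a<1/2$. By Proposition 4.2, at time $\lceil(1-\theta)T\rceil$ the chain has $|t|\le1/L$ with probability $T^{-o(1)}$.

By Proposition 4.3, with conditional probability $1-o(1)$ it then either avoids $\{|v|\le2T^{-\eta}\}$ or first enters that set with $|v|\ge T^{-\eta}$. In the latter case, rotate about $e_1$ and apply Proposition 4.4(ii) at the entrance time. This gives $R_T(K)\ge T^{-2\eta-2\theta\bar a-o(1)}$, a contradiction.

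### 4.5 Finite-Sample Rate Bound

Write $x=w^\top Z$ and $y=Z-xw$. The orthogonal maps that fix $w$ and $Z$ fix only their span. Also, $(x,|y|)$ determines the pair $(w,Z)$ up to an orthogonal map. Equivariance therefore gives a scalar function $g$ with
$$
\mathbb E_w[\xi\mathbf 1_{\rm regular}\mid Z]=g(x,|y|)\,y.\tag{5}
$$

**Proof of the lower bound in Theorem 3.1.** Fix $k$ and take $w=e_1$. Let $\tilde{\mathbb E}$ be expectation weighted by $Z_k^2/\lambda_k$. Put $q_k=\lambda_k/\lambda_2$ and $W=q_k+(1-q_k)Z_2^2/\lambda_2$.

Weighting by $Z_j^2/\lambda_j$ multiplies the Laplace transform $\mathbb Ee^{-z|y|^2}$ by $(1+2z\lambda_j)^{-1}$. Moreover,
$$
\frac1{1+2z\lambda_k}\Big(q_k+\frac{1-q_k}{1+2z\lambda_2}\Big)=\frac1{1+2z\lambda_2}.
$$
So the weights $WZ_k^2/\lambda_k$ and $Z_2^2/\lambda_2$ induce the same law of $(x,|y|)$. For $k=2$ this is trivial, since $W=1$. By (5) and Jensen's inequality,
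$$
a_k=\frac{\Delta_k}{\lambda_1}\tilde{\mathbb E}[gx],\qquad
a_2=\frac{\Delta_2}{\lambda_1}\tilde{\mathbb E}[gxW],\qquad
\sigma_k^2\ge\lambda_k\tilde{\mathbb E}[g^2].
$$

In a real Hilbert space, $\langle g,A\rangle\langle g,B\rangle\le\frac12(\|A\|\|B\|+\langle A,B\rangle)\|g\|^2$. Apply this with $A=x$ and $B=xW$. Since $\tilde{\mathbb E}W=1$ and $\tilde{\mathbb E}W^2=1+2(1-q_k)^2$, we obtain
$$
a_2a_k\le\frac{c_k\Delta_2\Delta_k}{2\lambda_1\lambda_k}\sigma_k^2.
$$
Proposition 4.4(i) now gives
$$
\bar R\ge\sum_k\frac{\bar\sigma_k^2}{4\bar a_2\bar a_k}\ge\sum_k\frac{\lambda_1\lambda_k}{2c_k\Delta_2\Delta_k}.\qquad∎
$$

The upper bound in Theorem 3.1 is proved in §A.6.

We turn to the spiked model. Put $m=d-1$ and $\mathcal I=\gamma^2\rho$, so that $V=m/(2\mathcal I)$. For functions of $(x,|y|)$, let $\langle g,g'\rangle=m^{-1}\mathbb E[gg'|y|^2]$, computed at $w=e_1$. Define
$$
S_{\rm p}=\gamma x,\qquad S_{\rm e}=\gamma xe^{-\gamma x^2/2}\,\Phi(|y|^2/2),\qquad
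\Phi(z)={}_1F_1\big(\tfrac32;\tfrac{d+1}2;\gamma z\big).
$$

**Lemma 4.5.** We have $\mathbb E[Z_2^2e^{\gamma Z_2^2/2}\mid |y|]=m^{-1}|y|^2\Phi(|y|^2/2)$ and $\|S_{\rm p}\|^2=\langle S_{\rm p},S_{\rm e}\rangle=\mathcal I$. Also, $\|S_{\rm e}\|^2$ equals $J\mathcal I$ for $\rho<2$ and is infinite for $\rho>2$.

The rules that approach the optimum have the form
$$
w'=\Pi\big[w+\beta\,g(x,|y|)\,y+\delta\,\mathbf 1\{|y|^2\ge2\rho\tau L\}\,\mathbf n\big],\tag{6}
$$
where $\mathbf n$ is an independent uniform unit vector in $w^\perp$.

**Proposition 4.6.** Let $g=x\,\omega(x^2,|y|^2)$, where $\omega\ge0$ is bounded and compactly supported. Suppose $\langle g,S_{\rm p}\rangle=1$, and put $b=\langle g,S_{\rm e}\rangle$. Then rules of the form (6) give
$$
\limsup_{T\to\infty}\frac TLR_T^*\le\frac m2\|g\|^2\Big(\frac\nu b+\max\Big\{\frac1b,\frac12\Big\}\Big).
$$

**Proof of Theorem 3.2.** First let $\rho<2$. By (5) and Lemma 4.5, $a=\langle g,S_{\rm p}\rangle$, $u=\langle g,S_{\rm e}\rangle$ and $\sigma^2\ge\|g\|^2$. The functions $S_{\rm p}$ and $S_{\rm e}-S_{\rm p}$ are orthogonal. With $b=\bar u/\bar a$, Bessel's inequality yields
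$$
\bar\sigma^2\ge\frac{\bar a^2}{\mathcal I}\Big(1+\frac{(b-1)^2}{J-1}\Big).
$$
By (4), $\bar a\ge\nu/b+\max\{1/b,1/2\}$. Hence $\bar R\ge m\bar\sigma^2/(2\bar a)\ge\kappa V$.

Conversely, let $b\in[1,\sqrt J]$ minimize (2). The function
$$
g_*=\frac{(J-b)S_{\rm p}+(b-1)S_{\rm e}}{\mathcal I(J-1)}
$$
has inner products $1$ and $b$ with $S_{\rm p}$ and $S_{\rm e}$. It gives equality in Bessel's inequality, and $g_*/x\ge0$. Truncate it to $|Z|^2\le B$, normalize, apply Proposition 4.6, and let $B\to\infty$.

Now let $\rho>2$. The lower bound is Theorem 3.1 with $c_k=2$. For the upper bound, let $\mathbf 1_B$ be the indicator of $|Z|^2\le B$ and take
$$
g_B=\Big(\frac{S_{\rm p}}{\mathcal I}+\frac{S_{\rm e}}{\|S_{\rm e}\mathbf 1_B\|^2}\Big)\mathbf 1_B.
$$
As $B\to\infty$, Lemma 4.5 gives $\langle g_B,S_{\rm p}\rangle\to1$, $\langle g_B,S_{\rm e}\rangle\to2$ and $\|g_B\|^2\to1/\mathcal I$. After normalization, Proposition 4.6 gives the constant $V/2$. ∎

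## 5 Concluding Remarks

**Crossing Time Comparison.** The heuristics of [10] suggest that a cold start takes twice as long as a warm one. In the spiked model, Phase III alone forces the constant $V/2$, so the optimal price of a cold start is $2\kappa$. This price approaches $3$ for weak spikes and equals $1$ for $\rho>2$. The threshold is where the likelihood ratio between the equator and the pole stops being square integrable. Beyond it, a rule can raise its escape rate at negligible cost in stationary variance.

**The Role of a Clock.** Decreasing stepsizes remove the factor $\log T$ [8]. Time homogeneity is therefore essential to Theorem 3.1.

**Remaining Cases.** We have not determined the exact constant at $\rho=2$ or for non-spiked spectra. Growing dimension and subspace learning also remain open.

## A Proofs of Auxiliary Results

Sections A.1–A.3 assume (3) and use $r=L^{-2}$ and $h=L^{-3}$. In them, a one-step expectation without a subscript refers to a step from $e_1$.

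### A.1 Analysis of One Step

Let $\varphi$ be the $N(0,\Sigma)$ density and $\ell_Q(z)=\varphi(Qz)/\varphi(z)$. Equivariance gives
$$
\mathbb E_{Qe_1}F(Z,w')=\mathbb E[F(QZ,Qw')\ell_Q(Z)].\tag{7}
$$
Thus the transition operator $P$ preserves continuous functions, even when $K$ is discontinuous. Any weak limit of the time averages from the uniform start is then an invariant law $\pi$. It satisfies $\pi(|v|^2)\le R$.

For $t\ge0$, let $Q_w$ be the planar rotation taking $e_1$ to $w$. Points with $t<0$ are handled by symmetry. Since $Q_w=I+O(|v|)$,
$$
\ell_{Q_w}(z)=1+O(1/L)\qquad\text{for }|v|\le r,\ |z|^2\le C_0L.\tag{8}
$$

**Lemma A.1.** Let $\varepsilon$ be the probability of an irregular step from $e_1$, and let $M_1=\sup_w\mathbb E_w|\xi|$. Then
$$
\varepsilon\le CL^{10}M_1/T+CT^{-4}.\tag{9}
$$
Uniformly over $|v|\le r$, a step is irregular with probability $o(1/T)$, and $D=(v'-v)\mathbf 1_{\rm regular}$ satisfies
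$$
\mathbb E_wD_k=-(a_k+O(sr))v_k,\qquad \mathbb E_wD_k^2=\sigma_k^2+O(s^2/L).\tag{10}
$$

*Proof.* Let $G$ be the function of $|v|$ that is $0$ on $[0,h/4]$, is $1$ on $[h/2,1]$, and is linear in between. On $|v|\le h/4$ we have $PG-G\ge\mathbb P_w(|\xi|>h)$. On the complement, which has $\pi$-mass at most $16R/h^2$, we have $PG-G\ge-4M_1/h$. Since $\pi(PG-G)=0$, (8) gives (9).

Next, $|\xi|\le|v|+|v'|$ implies $\int\mathbb E_w|\xi|^2\,d\pi\le4R$. Since $\pi(|v|\le r)\to1$, (8) gives $\mathbb E|\xi|^2=O(L/T)$. The ratios $\ell_Q$ are bounded in $L^{1+c}$, uniformly in $Q$, for some $c>0$. Hölder's inequality and $|\xi|\le1$ give $M_1\le T^{-c'}$ for some $c'>0$. Now (8) and (9) bound the probability of an irregular step by $o(1/T)$.

By (7), the drift equals
$$
\mu_k(v)=\mathbb E\big[(Q_w(w'-e_1))_k\,\ell_{Q_w}(Z);\text{regular}\big].
$$
Near $v=0$, the derivatives of $\ell_{Q_w}$ up to order two are bounded in $L^2$. Hence $\nabla^2\mu_k=O(s)$. At $v=0$,
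$$
\partial_kQ_w=e_ke_1^\top-e_1e_k^\top,\qquad \partial_k\ell_{Q_w}=-\frac{\Delta_k}{\lambda_1\lambda_k}Z_1Z_k.
$$
So $\partial_k\mu_k(0)=-a_k+O(s^2)$. Reflection of coordinate $k$ shows that $\mu_k$ vanishes when $v_k=0$. Integrating in $v_k$ and using $s\le r$ proves the first formula in (10). The second follows from (8) and $(Q_w(w'-e_1))_k=\xi_k+O(r|\xi|)$. ∎

### A.2 Proof of Propositions 4.1 and 4.4

**Stationary variance.** Since $r/h\to\infty$, there is a smooth cutoff $\chi(v)\in[0,1]$ that equals $1$ for $|v|\le3h$, vanishes for $|v|\ge r$, and satisfies
$$
|v||\nabla\chi|+|v|^2|\nabla^2\chi|=o(1).
$$
One may take a fixed smooth function of $\log(|v|/3h)/\log(r/3h)$. Put $F=v_k^2\chi$, whose Hessian is uniformly bounded.

For $|v|>r$ we have $PF-F\ge0$. For $|v|\le r$, Lemma A.1 bounds the three contributions to $PF-F$.

- Irregular steps contribute at least $-o(1/T)v_k^2$.
- The first-order term from regular steps is at least $-(2a_k^++o(s))v_k^2$.
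- The Taylor remainder is $\sigma_k^2+o(s^2)$ on $|v|\le h$, and at least $-Cs^2$ elsewhere.

Since $\pi(|v|>h)\to0$, integration against $\pi$ gives
$$
\sigma_k^2\le\big(2a_k^++o(s)+o(1/T)\big)\pi(v_k^2)+o(s^2).\tag{11}
$$
Summing over $k$ gives $s^2\le C(s+1/T)R$, which proves Proposition 4.1. If $\bar a_k<0$, then (11) gives $\bar\sigma_k=0$, contradicting $|a_k|\le C\sigma_k$. Hence every $\bar a_k\ge0$.

**Part (ii).** Suppress irregular steps, and stop the chain when $|v|>r$. Up to that time, the modified chain agrees with the original for $T$ steps with probability $1-o(1)$. By (10) and $\bar a_j\ge0$, its second moment at time $T$ is at most
$$
(1+o(L/T))^T(4T^{-2\eta}+CTs^2)=T^{-2\eta+o(1)}=o(r^2).
$$
So stopping has probability $o(1)$.

Before stopping, $v_k^{(n+1)}$ has conditional mean $(1-a_{k,n})v_k^{(n)}$, where $a_{k,n}=a_k+O(sr)$ is known at time $n$. Put $\Gamma_n=\prod_{j<n}(1-a_{k,j})=T^{-\bar a_kn/T+o(1)}$. The stopped process $v_k^{(n)}/\Gamma_n$ is a martingale. Its variance up to time $\theta T$ is at most
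$$
CTs^2\,T^{2\theta\bar a_k+o(1)}=o(T^{-2\eta}).
$$
By Doob's inequality, its absolute value stays above $T^{-\eta}/2$ with probability $1-o(1)$. This proves (ii).

**Part (i).** Suppose $\bar a_k<1/2$. The starts allowed in (ii) have uniform measure at least $cT^{-(d-1)\eta}$. Taking $\theta=1$ gives $R\ge T^{-(d+1)\eta-2\bar a_k-o(1)}$, which contradicts (3) for small $\eta$. Thus $\bar a_k\ge1/2$. Divide (11) by $2a_k$, sum over $k$, and take limits to get the bound on $\bar R$. ∎

### A.3 Proof of Propositions 4.2 and 4.3

**Moments of a step.** In the spiked model, $\ell_Q$ depends only on $e=Q^\top e_1$:
$$
\ell(e,z)=\exp\big(\tfrac\gamma2((e^\top z)^2-z_1^2)\big).
$$
For $|e|\le1$, this function and its first two $e$-derivatives are bounded by $C\Lambda(z)$, where
$$
\Lambda(z)=(1+|z|^4)e^{\gamma(|z|^2-z_1^2)/2}.
$$
The variable $\Lambda=\Lambda(Z)$ has moments of every order below $\rho/(\rho-1)$, which exceeds $2$.

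Cauchy–Schwarz gives $M_1\le C(s+\sqrt\varepsilon)$. Inserting this into (9) yields $\varepsilon\le T^{-2+o(1)}$, and hence $\mathbb E|\xi|^2\le T^{-2+o(1)}$. For any fixed $q\in(1,2/\rho)$, Hölder's inequality now gives
$$
\mathbb E[\Lambda;\text{irregular}]=o(1/T),\qquad
\mathbb E[\Lambda|\xi|]=O(L/T),\qquad
\epsilon_q:=\mathbb E[\Lambda|\xi|^q]\le T^{-q+o(1)}.\tag{12}
$$
The last estimate uses $2/(2-q)<\rho/(\rho-1)$.

A union bound shows that the exceptional probability in Proposition 4.3 is at most $CT^{1+q\eta}\epsilon_q$. This tends to zero for small $\eta$, proving that proposition.

**Positivity of $\bar u$.** By symmetry about $e_1$, take $e=te_1+\sqrt{1-t^2}\,e_2$ with $|t|\le1/L$. The function $\Psi(t)=\mathbb E[e^\top\xi\,\ell(e,Z)]$ vanishes at $0$ by reflection symmetry. By (12), $\Psi'(0)=u+o(1/T)$ and $\Psi''=O(L/T)$. Thus
$$
\Psi(t)=(u+O(1/T))t.\tag{13}
$$
We use the elementary inequality, valid for $1<q\le2$,
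$$
|t+D|^q\le|t|^q+q\,{\rm sgn}(t)|t|^{q-1}D+C|D|^q.\tag{14}
$$
By (7), the next overlap is $e^\top w'=t+e^\top\xi+O(|\xi|^2)$ under the weight $\ell(e,Z)$. Hence
$$
\mathbb E_w|t'|^q\le(1+qu+C/T)|t|^q+C\epsilon_q.
$$
Suppose $\bar u\le0$. Start with $|t|\le L^{-2}T^{-\eta}$, where $0<\eta<1$, and stop when $|t|>1/L$. At time $T$, the stopped $q$-th moment is at most $T^{o(1)}(T^{-q\eta}+T\epsilon_q)=o(L^{-q})$. So the chain remains near the equator with probability $1-o(1)$. These starts have uniform measure $T^{-\eta-o(1)}$, contradicting (3).

**Evolution of densities.** Suppose the current law has density $f(t)$ with respect to uniform measure. By (7), the mean of $F$ at the next overlap is
$$
\int f(e^\top e_1)\,\mathbb E[F(e^\top Q_{w'}e_1)\ell(e,Z)]\,de.
$$
Exchange the integrals and substitute $e\mapsto Q_{w'}e$. The next density is
$$
P^*f(t)=\mathbb E[f(t+D)\ell^+],\qquad D=e_1^\top Q_{w'}e-t,\qquad \ell^+=\ell(Q_{w'}e,Z).
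$$
Here $Q_{w'}e-e=t\xi-(e^\top\xi)e_1+O(|\xi|^2)$. Since $\mathbb E\ell(e,Z)=1$, Taylor expansion gives
$$
\mathbb E\ell^+=1+\gamma\,\mathbb E\big[\ell(e,Z)(e^\top Z)\big(t\,\xi^\top Z-(e^\top\xi)Z_1\big)\big]+O(\epsilon_q).
$$
The middle term equals $-u+o(1/T)$ at $t=0$ and has derivative $O(L/T)$. Together with (12) and (13), this gives, for $|t|\le1/L$,
$$
\mathbb E\ell^+=1-u+O(1/T),\qquad
\mathbb E[D\ell^+]=-(u+O(1/T))t+O(\epsilon_q),\qquad
\mathbb E[|D|^q\ell^+]\le C\epsilon_q.
$$
Let $\hat{\mathbb E}$ have weight $\ell^+/\mathbb E\ell^+$. By (14), for a fixed constant $C_1$,
$$
\hat{\mathbb E}|t+D|^q\le(1-qu+C_1/T)|t|^q+C\epsilon_q.\tag{15}
$$

**A subsolution.** Given $\zeta<\nu$, choose $q<2/\rho$ with $q(1-\zeta)>1$. Set
$$
r_0=T^{-\zeta},\qquad r_{n+1}=\min\{1/L,\ r_n(1-qu+C_1/T)^{-1/q}\},
$$
$$
f_n(t)=\Big(1-\frac n{2T}-\Big|\frac t{r_n}\Big|^q\Big)_+ .
$$
Since $\bar u>0$, the radii are nondecreasing. Also $\epsilon_q/r_0^q=o(1/T)$. Jensen's inequality for the positive part and (15) give
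$$
P^*f_n\ge(1-u-C/T)f_{n+1}.
$$
For $|t|>1/L$ this is trivial, because the right side vanishes.

Start from the density proportional to $f_0$. For $n\le T$, the integral of $f_n$ has order $r_n$. Hence
$$
\mathbb P(|t^{(n)}|\le1/L)\ge c\,e^{-un}\frac{r_n}{r_0}\ge c'\min\{1,\ T^\zeta e^{-un}/L\}.\qquad∎
$$

### A.4 Proof of Lemma 4.5

The size-biased law of $Z_2^2/|y|^2$ is ${\rm Beta}(3/2,(m-1)/2)$, interpreted as a point mass at $1$ when $m=1$. Its moment generating function gives the first identity.

Under the weight $|y|^2/m$, the variable $z=|y|^2/2$ is Gamma with shape $c=(d+1)/2$. In this law $\mathbb E\Phi=(1-\gamma)^{-3/2}=\rho^{3/2}$. Also,
$$
\mathbb E[x^2e^{-\gamma x^2/2}]=\rho^{-1/2},\qquad \mathbb E[x^2e^{-\gamma x^2}]=\rho(2\rho-1)^{-3/2}.
$$
This gives $\langle S_{\rm p},S_{\rm e}\rangle=\gamma^2\rho=\|S_{\rm p}\|^2$.

For $\rho<2$, we use the generating function for Laguerre polynomials [5]:
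$$
\sum_{n\ge0}\frac{(a)_n}{(c)_n}L_n^{(c-1)}(z)\,\vartheta^n=(1-\vartheta)^{-a}\,{}_1F_1\Big(a;c;\frac{z\vartheta}{\vartheta-1}\Big),\qquad|\vartheta|<1.
$$
Take $a=3/2$ and $\vartheta=1-\rho$. The polynomials are orthogonal for the Gamma law, with squared norms $(c)_n/n!$. So $\mathbb E\Phi^2=\rho^3\,{}_2F_1(3/2,3/2;c;(\rho-1)^2)$, and $\|S_{\rm e}\|^2=J\mathcal I$.

For $\rho>2$, the Beta representation gives $\Phi(z)\ge c'e^{\gamma'z}$ with $1/2<\gamma'<\gamma$. Hence $\mathbb E\Phi^2=\infty$. ∎

### A.5 Proof of Proposition 4.6

**Parameters.** Fix $1/\rho<\tau<\min\{1,2/\rho\}$ and $0<p<\min\{1,2/b\}$. Put $\zeta=1-\rho\tau/2$, and choose
$$
\alpha>\frac1{pb}+\frac\zeta b,\qquad \beta=\frac{\alpha L}T,\qquad \delta^2=T^{\rho\tau+\tau-3}.
$$
Write (6) as $w'=\Pi(w+H)$ with $H\perp w$, and put $X=1-t^2$. We show that the risk is at most $(1+o(1))\beta m\|g\|^2/2$. The proposition follows by letting $\tau$ and $p$ increase, and $\alpha$ decrease, to their limits.

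**Drift.** Let $(x,y)$ be standard Gaussian under $\mathbb E_0$, and let $y_\circ$ be one coordinate of $y$. Change measure and symmetrize in $x$ to obtain
$$
\mathbb E_wH_1=\beta\sqrt{X/\rho}\ \mathbb E_0\big[\omega\,xy_\circ\,e^{\gamma(t^2x^2+Xy_\circ^2)/2}\sinh(\gamma t\sqrt X\,xy_\circ)\big]=\beta\,tX\,c(t^2).\tag{16}
$$
The function $c$ is smooth and strictly positive on $[0,1]$, because $\sinh(z)/z$ is positive and entire in $z^2$. Its endpoint values are $c(1)=\langle g,S_{\rm p}\rangle=1$ and $c(0)=\langle g,S_{\rm e}\rangle=b$.

**Noise.** Under $\mathbb P_w$, the vector $y$ has one variance equal to $1+(\rho-1)X$ and all others equal to $1$. The kick probability is therefore largest at $t=0$, where it equals $p_0=T^{-\tau+o(1)}$. For $|t|\le1/L$ it is $(1+o(1))p_0$, by comparison of the densities of $y$ on $|y|^2\le C_0L$. For $X\le1/L$ it is at most $T^{-\rho\tau+o(1)}$.

Define $\varsigma^2=\delta^2p_0/(2mb\beta)=T^{-2\zeta+o(1)}$. Our choice of $\tau$ gives $|H|=o(\varsigma)$ and $\beta=o(\varsigma^2)$. Uniformly in $w$,
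$$
\mathbb E_w|H|^2\le C\beta\varsigma^2,\qquad
\mathbb E_w|H|^2\le(1+o(1))m\|g\|^2\beta^2+o(\beta)X.\tag{17}
$$
For the second bound, kicks contribute $o(\beta^2)$ when $X\le1/L$. When $X>1/L$, it follows from the first bound. We also have
$$
\mathbb E_wH_1^2=(2+o(1))b\beta\varsigma^2\qquad\text{for }|t|\le1/L.\tag{18}
$$
Finally, $D=t'-t$ satisfies $D=H_1+O((|t|+|H|)|H|^2)$ and $|H_1|\le\sqrt X|H|$.

**A Lyapunov function.** Let $\psi(z)=\mathbb E|z+G|^{-p}$ for a standard normal $G$. Then $\psi\asymp(1+|z|)^{-p}$ and $|\psi^{(j)}|\le C_j(1+|z|)^{-p-j}$. The heat equation and scaling give $\psi''+z\psi'=-p\psi$. Set
$$
U(t)=\varsigma^{-p}\psi(t/\varsigma)\,(1-t^2)^2e^{-Mt^2}.
$$
Then $X^2\le CU$ and $U\le C\varsigma^{-p}$. Fix $0<\mu<pb$. We claim that, for a sufficiently large fixed $M$,
$$
PU\le(1-\mu\beta)U+o(\beta)X+o(\beta^2).\tag{19}
$$

For $|t|\le1/L$, expand to second order. The remainder is $o(\beta)U$, since $\mathbb E_w|D|^3=o(\beta\varsigma^3)$. By (16) and (18), with $z=t/\varsigma$,
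$$
PU-U=b\beta\varsigma^{-p}(z\psi'+\psi'')+o(\beta)U=-(pb+o(1))\beta U.
$$

For $|t|>1/L$, we have $|U'(t)|\le CL^2X$, and $|U''|\le CL^3$ along the step. Also $D^2\le C(X+\varsigma^2)|H|^2$. By (17),
$$
PU-U=U'\,\mathbb E_wH_1+o(\beta)X+o(\beta^2).
$$
Here $z\psi'/\psi\to-p$, so
$$
U'\,\mathbb E_wH_1=-\beta\,c(t^2)\big[4t^2+X(p+2Mt^2)+o(1)\big]U.
$$
The coefficient of $-\beta U$ exceeds $\mu$ near $t=0$ and near $t^2=1$, for every $M\ge0$, because $\mu<pb<2$. A large $M$ makes it exceed $\mu$ on the remaining compact set. This proves (19).

**The recursion.** We have $X'\le X-2tH_1+|H|^2$ and $t^2c(t^2)=1+O(X)$. Put $X_*=\beta m\|g\|^2/2$. Then (16) and (17) give
$$
PX\le(1-2\beta+o(\beta))X+2\beta X_*+C\beta U+o(\beta^2).\tag{20}
$$
Choose $\mu'<\mu<pb$ with $\mu'\alpha>1+p\zeta$. For a sufficiently large constant $M'$, (19) and (20) show that
$$
z_n=(\mathbb EX^{(n)}-X_*)_++M'\,\mathbb EU(t^{(n)})
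$$
satisfies $z_{n+1}\le(1-\mu'\beta)z_n+o(\beta^2)$. Uniformly in the start,
$$
z_T\le T^{p\zeta-\mu'\alpha+o(1)}+o(\beta)=o(\beta).
$$
Hence the risk is at most $X_*+o(\beta)$. ∎

### A.6 Proof of the Upper Bound in Theorem 3.1

Run Oja's iteration with $\beta=5L/(\Delta_2T)$. Put $A_n=I+\beta Z^{(n)}(Z^{(n)})^\top$ and $N=\lceil1/\beta\rceil$. With probability $1-O(T^{-3})$, all $T$ samples satisfy $|Z|^2\le C_0L$, and every product of $j\le N$ consecutive factors equals $e^{j\beta\Sigma}+O(T^{-1/4})$.

To see this, truncate the samples and stop the martingale $(\mathbb EA)^{-j}A_j\cdots A_1$ when its norm exceeds $2$. Its increments are $O(\beta L)$. Apply Azuma's inequality entrywise and take a union bound over starting times.

Work on this event and fix a small $\epsilon>0$. The map $e^\Sigma$ contracts $|v|/|t|$ by a factor at most $e^{-\Delta_2}$. So once $|t|\ge\epsilon$, the chain enters $\{|v|\le\epsilon\}$ within $O(N)$ steps and stays there.

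Suppose instead that $|t^{(n)}|<\epsilon$ for $1\le n\le n_1=\lfloor0.7T\rfloor$. Multiplying the block estimates, $A=A_{n_1}\cdots A_2$ satisfies
$$
|Aw^{(1)}|\le e^{(\lambda_2+C\epsilon)\beta n_1},\qquad \|A\|\ge|Ae_1|\ge e^{(\lambda_1-C\epsilon)\beta n_1}.
$$
A top right singular vector $f$ of $A$ then satisfies $|f^\top A_1w^{(0)}|\le2T^{-3.5+C\epsilon}$.

The vector $f$ is independent of $Z^{(1)}$. Given $f$, the variable $f^\top A_1w^{(0)}$ is a Gaussian quadratic polynomial with variance at least $\beta^2\lambda_d^2$. Every Gaussian quadratic polynomial $Y\not\equiv0$ obeys $\mathbb P(|Y|\le z\|Y\|_2)\le C\sqrt z$ [3]. So this case has probability at most $CT^{-1.25+C\epsilon}=o(1/T)$.

Thus $|v^{(n)}|\le\epsilon$ throughout $[0.8T,T]$, except with probability $o(1/T)$. In that region, expanding $(v_k')^2\le(v_k+\beta xZ_k)^2/(1+2\beta x^2)$ gives
$$
\mathbb E_w(v_k')^2\le\big(1-2\beta(\Delta_k-C\epsilon)\big)v_k^2+\beta^2(\lambda_1\lambda_k+C\epsilon).
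$$
Iterate over the last $\lfloor0.2T\rfloor$ steps for the chain killed on leaving the region. The initial term is $O(T^{-2+C\epsilon})$. Summing over $k$ gives $R_T\le(5+C\epsilon+o(1))VL/T$. Let $\epsilon\downarrow0$. ∎
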